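# Graph Sketches for Subgraph Densities: Precision, Passes, and Girth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The frequencies of small patterns are among the most useful statistics of a large graph. Ahn, Guha, and McGregor showed that $\tilde O(\epsilon^{-2})$ linear measurements estimate, to within $\epsilon$, the fraction of non-empty induced subgraphs that match a pattern. They also considered adaptive sketches, whose measurements are taken in a few rounds. We determine how far adaptivity, or any other use of several passes, can improve on $\epsilon^{-2}$.

Our main result gives the space needed to estimate the homomorphism density of a pattern in a simple $n$-node graph to within an additive $\epsilon$. It is tight up to polylogarithmic factors for every fixed pattern, every fixed number $p$ of passes, and every $\epsilon$ below a constant. For a pattern of finite girth $g$ the answer is
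$$\tilde\Theta\Big(\min\Big\{\epsilon^{-2},\ n^2,\ n^{1-\frac1{g-1}}\epsilon^{-\frac2{g-1}}+\epsilon^{-\frac2p}\Big\}\Big),$$
and for a forest it is determined by the longest path. The upper bounds are adaptive linear sketches, whose running time we do not optimize. The lower bounds hold for all algorithms, even without deletions. In particular, counting walks of length $2p+1$ takes $\Omega(n^2)$ bits in $p$ passes and $\tilde O(n)$ bits in $p+1$ passes. For non-empty patterns on at least three nodes, the statistic of Ahn et al. takes $\tilde\Theta(\min\{\epsilon^{-2},n^2\})$ bits in one pass and $\tilde\Theta(\min\{\epsilon^{-2},\sqrt n/\epsilon,n^2\})$ bits in any larger constant number of passes.

**Keywords:** data streams, graph sketching, subgraphs, adaptivity, lower bounds

## 1. INTRODUCTION

A synopsis of a massive data set trades space for accuracy, and the usual price of error $\epsilon$ is a factor $\epsilon^{-2}$. This is the cost of averaging independent samples. For many numerical statistics it cannot be reduced, even by reading the data several times [6]. In this paper we ask what the price is for the frequencies of small subgraphs.

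Ahn, Guha, and McGregor [1] studied $\gamma_H(G)$, the fraction of the non-empty induced subgraphs of $G$ of order $|H|$ that are isomorphic to $H$. Their Theorem 4.1 estimates it to within $\pm\epsilon$ by a non-adaptive sketch of size $\tilde O(\epsilon^{-2})$. For a different problem, the construction of spanners, they used sketches whose measurements are chosen in rounds. We bring these two parts of their paper together.

While $\epsilon^{-2}\le n$, rounds give no polynomial saving. Once the algorithm can afford a few words per node, they do. The cost then depends on the shortest cycle of the pattern and on the number of rounds, and we identify this dependence completely.

### 1.1 Applications of High Precision

Errors below $n^{-1/2}$ are natural for dense graphs. The triangle density of $G(n,1/2)$ has standard deviation $\Theta(1/n)$. Comparing an observed count with this null model therefore calls for $\epsilon\approx1/n$, where an $\epsilon^{-2}$ bound is no better than storing the graph.

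At that precision, our results show that one pass needs $\Omega(n^2)$ bits for every pattern with a cycle. Two passes need $\tilde\Theta(n^{3/2})$ bits for a clique on three or more nodes, $\tilde\Theta(n^{4/3})$ bits for $K_{3,3}$, and $\tilde\Theta(n^{5/4})$ bits for the Petersen graph. Because our algorithms are linear in each round, they also handle deletions and data that is split among machines.

### 1.2 Related Work

Most work on subgraph counting in streams concerns relative error and optimizes the dependence on the numbers of edges and copies. For triangles, Jayaram and Kallaugher [13] improved a line of work that includes [5] to a one-pass algorithm that is optimal for constant $\epsilon$. Multi-pass algorithms for general patterns appear in [4, 9]. When the pattern has constant density, all these bounds are at least $\epsilon^{-2}$. Tight bounds are known for non-adaptive sketches of bounded-degree graphs [14], and there are dichotomies for detecting a pattern [21]. We know of no earlier tight trade-off between space, passes, and additive error.

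The closest work in spirit is that of Gopalan, Meka, Raghavendra, Singhal, and Wigderson [10]. Two players hold distributions and estimate the mean of a known function. A debiasing step lowers the dependence on the error from $\epsilon^{-2}$ to $\epsilon^{-1}$, and one-way protocols cannot do this in general. Hutch++ [17] obtains a similar gain for trace estimation. In our problem the distribution is known and the function is the input.

Multi-pass lower bounds usually follow the pattern of pointer chasing [18]. Superlinear examples include bounds for distances and matchings [11], cuts [3], and sampling random walks [7]. Our bound for paths follows this pattern too, with a real vector in place of a pointer. Its one-pass case resembles known bounds for sketching quadratic forms [2].

We borrow several tools. The decomposition in Section 3.1 is Smolyak's sparse grid [22], in a Monte Carlo form related to [12]. On forests, our peeling procedure is close to the usual evaluation of acyclic joins [24]. We also use Kashin's representation of vectors [15] and the product argument of Curticapean, Dell, and Marx [8].

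### 1.3 Our Results and Roadmap

Let $H$ be a fixed graph that has no isolated nodes and is not a matching. (Isolated nodes do not affect homomorphism density, and the density of a matching is determined by the number of edges.) Call $H$ *$p$-shallow* if it is a forest with no path of $2p+1$ edges. Define $S_p(H,n,\epsilon)=\min\{\epsilon^{-2},n^2,B\}$, where
$$B=\begin{cases} n & \text{if $H$ is $p$-shallow},\\ n+\epsilon^{-2/p} & \text{if $H$ is any other forest},\\ n^{1-1/(g-1)}\epsilon^{-2/(g-1)}+\epsilon^{-2/p} & \text{if $H$ has girth } g<\infty.\end{cases}$$
Section 2 collects definitions and tools. The results follow.

1. *Adaptive sketches:* For fixed $p$, a $p$-adaptive sketch of size $\tilde O(S_p)$ estimates the homomorphism density of $H$. We reduce estimation to exact counting over domains of unequal sizes. A weighted separator lemma then shows that, if $H$ has a cycle, only its girth matters. See Section 3.

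2. *Lower bounds:* Every $p$-pass algorithm needs $\Omega(S_p)$ bits, even on insertion-only streams. The girth term comes from Gap-Hamming. The term $\epsilon^{-2/p}$ comes from a quadratic communication bound for approximating a chain of matrix-vector products. See Section 4.

3. *The trade-off:* Section 5 assembles these bounds. It also settles the complexity of $\gamma_H$, and that of fixed linear combinations of homomorphism counts, such as the number of copies of a pattern.

## 2. PRELIMINARIES

### 2.1 Model Definitions

The input is a stream of edge insertions and deletions whose net result is a simple graph $G$ on a known set $V$ of $n$ nodes. Its adjacency matrix is $A$.

**DEFINITION 1 (ADAPTIVE SKETCHES [1]).** *A linear measurement is a linear function of the entries of $A$. A $p$-adaptive sketch takes $p$ batches of measurements, each chosen with knowledge of the earlier outcomes.*

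Each batch costs one pass. Our measurements have polynomially bounded integer coefficients that can be generated within the stated space. Algorithms must succeed with probability $2/3$. The lower bounds allow free access to random bits.

Throughout, the pattern and $p$ are fixed, and constants may depend on both. We assume that $n$ is at least a large constant and $\epsilon$ is at most a small one. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

### 2.2 Graph Definitions and Notation

The pattern $H$ has node set $[k]$.

**DEFINITION 2 (DENSITIES).** *The homomorphism density of $H$ is*
$$t(H,G)=\frac{\hom(H,G)}{n^k}=\mathop{\mathbb E}_{x\in V^k}\prod_{ij\in E(H)}A(x_i,x_j).$$
*If $H$ and $G$ each have an edge, $\gamma_H(G)$ is the number of $k$-sets that induce a copy of $H$, divided by the number of $k$-sets that induce at least one edge.*

Statements about $t(H,G)$ assume that $H$ is as in Section 1.3. Statements about $\gamma_H$ assume only that $k\ge3$ and that $H$ has an edge.

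### 2.3 Probabilistic Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**THEOREM 2.1 (GAP-HAMMING [6]).** *Suppose Alice holds $X\in\{\pm1\}^N$, Bob holds $Z\in\{\pm1\}^N$, and $|\langle X,Z\rangle|\ge\sqrt N$. Finding the sign of $\langle X,Z\rangle$ with probability $2/3$ takes $\Omega(N)$ bits of communication, in any number of rounds.*

**THEOREM 2.2 (RANDOM SIGNS).** *There are absolute constants $C_0\ge1$ and $c>0$ such that the following hold for independent uniform signs.*

1. *[23] An $N'\times N$ sign matrix with $N'\le N$ has norm at most $C_0\sqrt N$ with probability at least $1-2e^{-N}$.*
2. *(Hanson-Wright [20]) For a sign vector $\xi$ and a matrix $Q$,*
$$\mathbb P[|\xi^TQ\xi-\operatorname{tr}Q|>u]\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\}\big).$$
3. *(Bonami, see [19]) A polynomial $Z$ of degree $d$ in the signs satisfies $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$.*

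**LEMMA 2.1.** *Let $\xi$ be uniform on a subset of $\{\pm1\}^N$ of density $e^{-h}$, and let $Q$ be positive semidefinite. For an absolute constant $C_1$,*
$$\mathbb E\,|\xi^TQ\xi-\operatorname{tr}Q|\le\tfrac12\operatorname{tr}Q+C_1(h+1)\|Q\|.$$

PROOF. We have $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$. So for $u\ge\frac12\operatorname{tr}Q$, the Hanson-Wright bound is at most $2e^{-cu/(2\|Q\|)}$. Conditioning on the subset multiplies it by at most $e^h$. Integrate the minimum of this bound and $1$. □

## 3. ADAPTIVE SKETCHES

### 3.1 From Estimation to Exact Counting

Let $J=\lceil\log_2n\rceil$. Independently for each $i\in[k]$, draw a sequence of $2^J$ pairwise independent uniform nodes. This needs $O(\log^2n)$ bits: identify $V$ with $\mathbb Z_n$, pick uniform $r_0,\dots,r_J$, and add to $r_0$ each subset sum of $r_1,\dots,r_J$.

For $0\le j<J$, let $\mu_{i,j}$ be the empirical distribution of the first $2^j$ nodes of sequence $i$. Let $\mu_{i,J}$ be uniform on $V$ and let $\mu_{i,-1}=0$. The difference $\delta_{i,j}=\mu_{i,j}-\mu_{i,j-1}$ vanishes outside the support $D_{i,j}$ of $\mu_{i,j}$, and $|D_{i,j}|\le\min\{2^j,n\}$.

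Call $\mathbf j\in\{0,\dots,J\}^k$ a *box* of *volume* $2^{j_1+\dots+j_k}$. For $f:V^k\to\mathbb R$, the value of the box is
$$f[\mathbf j]=\sum_{x\in V^k}f(x)\prod_{i}\delta_{i,j_i}(x_i).$$
Write $\bar f$ for the average of $f$ over $V^k$, and $\hat f_P$ for the sum of the values of the boxes of volume at most $P$.

**LEMMA 3.1.** *If $f$ takes values in $\{0,1\}$, then $\mathbb E(\hat f_P-\bar f)^2\le(3J+3)^{2k}\bar f/P$.*

PROOF. Let $\phi:V\to\mathbb R$ have mean square $m_2$. By pairwise independence, $\sum_v\mu_{i,j}(v)\phi(v)$ estimates the mean of $\phi$ with mean squared error at most $2^{-j}m_2$. The triangle inequality gives
$$\mathbb E\Big(\sum_v\delta_{i,j}(v)\phi(v)\Big)^2\le9\cdot2^{-j}m_2$$
for $j\ge1$, and this is immediate for $j=0$. Apply it to the $k$ independent coordinates in turn. A box of volume greater than $P$ then has $\mathbb Ef[\mathbf j]^2\le9^k\bar f/P$. The values of all $(J+1)^k$ boxes telescope to $\bar f$, so the triangle inequality completes the proof. □

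### 3.2 Warm-up: Induced Subgraphs

In a box of small volume, at most one pair of coordinates spans a block of $A$ that is too large to store. Once the other blocks are known, the value of the box is affine in the missing one.

**THEOREM 3.1.** *A $2$-adaptive sketch estimates $\gamma_H(G)$ to within $\epsilon$ in $\tilde O(\sqrt n/\epsilon)$ space. Its second round consists of two measurements.*

PROOF. Let $\rho=2|E(G)|/n^2$. Let $f(x)$ indicate that $x_1,\dots,x_k$ are distinct and induce a copy of $H$. Let $f'(x)$ indicate that they are distinct and induce at least one edge. Then $\gamma_H=\bar f/\bar f'$ and $\bar f\le\bar f'=\Theta(\rho)$.

Put $P=C(3J+3)^{2k}/(\epsilon^2\rho)$ for a large constant $C$. By Lemma 3.1, with probability $0.9$ both $\hat f_P$ and $\hat f'_P$ have error at most $\epsilon\bar f'/4$. Their ratio is then within $\epsilon$ of $\gamma_H$.

In the first round, count the edges, which determines $P$. Also take a $K$-sparse recovery sketch of each of the $O(J^2)$ blocks $A[D_{i,j},D_{i',j'}]$ with $i\ne i'$. For this, $2K$ Vandermonde measurements modulo a prime larger than $n^2$ suffice.

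Write $s=\min\{2^j,n\}$ and $s'=\min\{2^{j'},n\}$. The block has at most $\rho ss'$ ones in expectation. If $ss'\le\sqrt{nP}$, this is $\tilde O(\sqrt n/\epsilon)$. By Markov's inequality, some $K=\tilde O(\sqrt n/\epsilon)$ that does not depend on $\rho$ recovers all such blocks with probability $0.9$.

Take a box of volume at most $P$, and order its sizes as $s_1\ge\dots\ge s_k$. Each pair other than the two largest has product at most
$$s_1s_3\le\sqrt{s_1\cdot s_1s_2s_3}\le\sqrt{nP}.$$
Thus for each tuple $x$ in the box, at most one entry $A(x_i,x_{i'})$ is unknown. Any function of one bit is affine, so $\hat f_P$ and $\hat f'_P$ are known affine functions of $A$. Their coefficients become integers after scaling by $(n2^J)^k$. Measure both in the second round. □

### 3.3 Peeling the Pattern

Now let $f(x)=\prod_{ij\in E(H)}A(x_i,x_j)$. Fix a box with domains $D_i=D_{i,j_i}$, and put $s_i=|D_i|$. Scaled by $(n2^J)^k$, its value is
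$$\sum_{x\in D_1\times\dots\times D_k}\ \prod_ic_i(x_i)\prod_{e=uv\in E(H)}A_e(x_u,x_v),\tag{1}$$
where the $c_i$ are known integer weights and $A_e=A[D_u,D_v]$. This integer has absolute value at most $(4n^2)^k$. It therefore suffices to compute it modulo a prime $q>2(4n^2)^k$ of polynomial size.

We treat the $A_e$ as separate matrices. We will replace each by a sparse matrix without changing (1).

**DEFINITION 3 (ISOLATION).** *Let $e\in T\subseteq E(H)$. A set $X\subseteq[k]$ isolates $e$ in $T$ if it meets every path of $H$, including paths of length zero, from an endpoint of $e$ to an endpoint of another edge of $T$. Its cost is $\prod_{i\in X}s_i$.*

Given such an $X$, let $C$ be the union of the components of $H-X$ that contain an endpoint of $e$. Let $E_e$ consist of $e$ and the edges that meet $C$. These edges lie inside $C\cup X$, and only $e$ among them belongs to $T$. For each assignment $x_X$ define
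$$\Phi_e(x_X)=\sum_{x_C}\ \prod_{i\in C}c_i(x_i)\prod_{e'=uv\in E_e}A_{e'}(x_u,x_v).\tag{2}$$
The algorithm is given in Fig. 1.

> **Algorithm PEEL** (parameter $S$)
>
> 1. Let $T_0=E(H)$.
> 2. For rounds $j=1,\dots,p$:
>
>    (a) For each $e\in T_{j-1}$ that is isolated in $T_{j-1}$ by a set $X$ of cost at most $S$, measure all the values $\Phi_e(x_X)$. In (2), use the stored surrogates for the edges outside $T_{j-1}$.
>
>    (b) For each such $e$, store a *surrogate* for $A_e$: a matrix over $\mathbb F_q$ with at most $S$ non-zero entries that gives the same measurements.
>
>    (c) Let $T_j$ consist of the other edges of $T_{j-1}$.
> 3. Evaluate (1) on the surrogates.

**Figure 1: Evaluating one box. Step 2(a) takes one pass. The other steps do not read the stream.**

**LEMMA 3.2.** *If $T_p=\emptyset$, then PEEL computes (1) in $\tilde O(S)$ space.*

PROOF. In Step 2(a), every factor of (2) other than $A_e$ is known. So $\Phi_e$ is a linear map from $A_e$ to at most $S$ field elements, and its coefficients can be generated by direct summation. At most $S$ columns span its image, so a surrogate exists. Exhaustive search finds one in $\tilde O(S)$ space.

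Expression (1), with the earlier surrogates in place, equals $\sum_{x_X}\Phi_e(x_X)\Psi(x_X)$, where $\Psi$ does not involve $A_e$. Replacing $A_e$ by its surrogate therefore preserves (1), whatever the matrices of the other edges of $T_{j-1}$ are. So the replacements of a round can be made one after another. □

### 3.4 The Separator Lemma

It remains to decide when peeling finishes. The next lemma shows that a surviving edge forces the box to have large volume.

**LEMMA 3.3.** *Let $1\le s_i\le n$ for all $i$, and let $S=nb$ with $b\ge1$. Then $T_p=\emptyset$ in each of the following cases.*

1. *$H$ is $p$-shallow.*
2. *$H$ is a forest and $\prod_is_i\le S^p$.*
3. *$H$ has girth $g<\infty$ and $\prod_is_i\le\min\{S^p,\ nb^{g-1}\}$.*

PROOF. Give node $i$ the weight $w(i)=\log s_i$, and let $W$ be the total weight. Put $\alpha=\log n$, $\beta=\log b$ and $\sigma=\alpha+\beta$. Call an edge *heavy* if its endpoints together weigh more than $\sigma$. Each endpoint of a heavy edge weighs more than $\beta$. An edge is isolated by its own endpoints, so every edge of $T_1$ is heavy.

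Suppose that $e=uv\in T_p$. Let $r=\lfloor(g-1)/2\rfloor$, or $r=k$ if $H$ is a forest. For $0\le d\le r$, let $U_d$ and $U'_d$ be the sets of nodes at distance $d$ in $H-e$ from $u$ and from $v$, respectively. The girth gives two facts.

- Each node of $U_1,\dots,U_r$ has a unique parent in the previous level. Regard $v$ as the parent of $u$. Then a node of $U_{<r}$ is adjacent only to its parent and its children. The same holds on the side of $v$.
- $U_d\cap U'_{d'}=\emptyset$ whenever $d+d'\le g-2$. In a forest this always holds.

Call the side of $u$ *thin* if $w(U_d)\le\beta$ for some $1\le d\le r$, and likewise for $v$.

*Claim.* If $w(U_d)\le\beta$, then some path that starts with $v,u$ and descends inside $U_{<d}$ contains distinct edges $e=e_p,e_{p-1},\dots,e_1$, in this order, with $e_j\in T_j$.

To see this, suppose $e_j$ has been found and $j\ge2$. Let $a$ be its upper endpoint and $a'$ its lower endpoint. The set $X=\{a\}\cup U_d$ weighs at most $\sigma$, so it does not isolate $e_j$ in $T_{j-1}$. The component of $a'$ in $H-X$ consists of $a'$ and its descendants in $U_{<d}$. Hence some edge $e_{j-1}\in T_{j-1}$ joins one of these nodes to a child. That edge is heavy, so the child is not in $U_d$. This proves the claim.

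*Both sides are thin.* The two descending paths have disjoint node sets in $U_{<r}$ and $U'_{<r}$. Together they form a path containing $2p-1$ heavy edges. Every other one of these edges gives a matching of size $p$, so $W>p\sigma$. This contradicts the hypothesis in cases 2 and 3.

In a forest both sides are thin, since $U_k=U'_k=\emptyset$. The step in the claim then also applies with $j=1$, and it adds an edge of $T_0$ at each end. So $H$ has a path of $2p+1$ edges. Cases 1 and 2 follow.

We continue with case 3. We may assume that $p\ge2$, since for $p=1$ the heavy edge $e$ already gives $W>p\sigma$.

*Neither side is thin.* The $g-2$ levels $U_1,\dots,U_r,U'_1,\dots,U'_{g-2-r}$ are disjoint from one another and from $e$. Each weighs more than $\beta$. Thus $W>\sigma+(g-2)\beta=\alpha+(g-1)\beta$, a contradiction.

*Exactly one side is thin.* Say $w(U_d)\le\beta$. Let $Q\subseteq U_{<d}$ be the nodes of the path from $u$ to the lower endpoint $z$ of $e_1$. Summing over $e_p,\dots,e_1$ gives $p\sigma<w(v)+2w(Q)-w(z)$. Therefore
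$$2w(Q)>p\sigma-\alpha+\beta.\tag{3}$$

The set $\{u\}\cup U_d$ also weighs at most $\sigma$, so it does not isolate $e$ in $T_{p-1}$. A path from $v$ that avoids this set stays outside $U_{\le d}$. Hence some $e'\in T_{p-1}\setminus\{e\}$ has an endpoint outside $U_{\le d}$. The only edge from $U_{<d}$ to the outside of $U_{\le d}$ is $e$, so $e'$ is disjoint from $Q$.

Let $Y$ consist of $U'_0,\dots,U'_r$ and the endpoints of $e'$. It is disjoint from $Q$, because $(r-1)+r\le g-2$. The edge $e'$ is heavy and meets at most two of these $r+1$ levels, each of which weighs more than $\beta$. So
$$w(Y)>\sigma+(r-1)\beta=\alpha+r\beta.$$
Combining this with (3) and $2r+1\ge g-1$ gives
$$2W>p\sigma+\big(\alpha+(g-1)\beta\big).$$
By hypothesis, each of the two terms on the right is at least $W$. This is a contradiction. □

**THEOREM 3.2.** *A $p$-adaptive sketch estimates $t(H,G)$ to within $\epsilon$ in $\tilde O(S_p(H,n,\epsilon))$ space.*

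PROOF. Storing $A$ gives the bound $n^2$. Evaluating $f$ on $O(\epsilon^{-2})$ random tuples gives the bound $\epsilon^{-2}$.

For the third bound, take $P=3(3J+3)^{2k}\epsilon^{-2}$ in Lemma 3.1 and run PEEL in parallel on all boxes of volume at most $P$. In the three cases of Lemma 3.3, use respectively
$$S=n,\qquad S=\max\{n,P^{1/p}\},\qquad S=\max\{n,\ P^{1/p},\ n(P/n)^{1/(g-1)}\}.$$
This is $\tilde O(B)$ when $\epsilon^{-2}\ge n$. When $\epsilon^{-2}<n$, we have $S_p=\epsilon^{-2}$. □

## 4. LOWER BOUNDS

### 4.1 Signed Densities

Fix a graph $F$ and a size $s_i$, a power of two, for each of its nodes. In the *signed density problem* there is one player for each edge $e=uv$, who holds a matrix $M_e\in\{\pm1\}^{s_u\times s_v}$. The goal is to estimate
$$\tau=\mathbb E_x\prod_{e=uv\in E(F)}M_e(x_u,x_v),$$
where the $x_i\in[s_i]$ are independent and uniform. In each *round*, the players write fixed-length messages on a blackboard in a fixed order. The output is determined by the blackboard and the public randomness.

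**LEMMA 4.1.** *Suppose that a $p$-pass, $S$-bit algorithm for insertion-only streams estimates to within $\epsilon$ either*

- *$t(H,G)$, where $F$ is a subgraph of $H$, or*
- *$\gamma_H(G)$, where $F$ is a triangle.*

*There is a constant $C$ such that the following holds if all $s_i\le n/C$. For every speaking order and every constant $\eta>0$, some $p$-round protocol with $O(S)$ bits estimates $\tau$ to within $C\epsilon$ with probability $1-\eta$.*

PROOF. Repeating indices does not change $\tau$. So we may assume that all sizes equal a power of two $\ell\in(n/4k,n/2k]$. We describe a constant number of graphs in which each edge is fixed or is determined by one player. The players run the algorithm on each graph, passing its memory along, and the first player inserts the fixed edges. Medians of repeated runs make all the estimates correct with probability $1-\eta$.

Take disjoint sets $V_1,\dots,V_k$ of $\ell$ nodes, and put $M_e\equiv1$ for the pairs $e\notin E(F)$.

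*Homomorphism density.* For $\theta\in\{\pm1\}^{E(H)}$, let $G_\theta$ join $x\in V_u$ to $y\in V_v$ when $e=uv\in E(H)$ and $M_e(x,y)=\theta_e$. The other nodes are isolated. Then
$$\sum_\theta\Big(\prod_e\theta_e\Big)\hom(H,G_\theta)=|\mathrm{Aut}(H)|\,\ell^k\tau.$$
Indeed, a homomorphism to $G_\theta$ projects to an endomorphism of $H$. If the projection misses an edge $e$, flipping $\theta_e$ cancels the contribution of the map. Otherwise the projection is an automorphism, because $H$ has no isolated nodes. The map is then a homomorphism for exactly one $\theta$, and it contributes the corresponding product of entries.

*The statistic $\gamma_H$ for $k\ge4$.* Place $F$ on $\{1,2,3\}$. Make each of $V_1,\dots,V_{k-2}$ a clique, and make all the other nodes one more clique. Every $k$-set now contains an edge, so the denominator of $\gamma_H$ is $\binom nk$.

Index $\theta$ by all pairs in $[k]$ except $\{k-1,k\}$, and add edges between the parts as before. Form the same signed sum of the numbers of induced copies of $H$. A $k$-set that misses some $V_i$ cancels. The remaining sets contribute $(-1)^{\binom k2-|E(H)|}\lambda\ell^k\tau$, where $\lambda\ge1$ is the number of copies of $H$ on $[k]$ that contain the edge $\{k-1,k\}$.

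*The statistic $\gamma_H$ for $k=3$.* Use the nodes $(i,x,a)\in[3]\times[\ell]\times\{\pm1\}$ and leave the others isolated. For $i\ne j$, join $(i,x,a)$ to $(j,y,a')$ when $aa'=M_{ij}(x,y)$. There are $m=6\ell^2$ edges, $\omega=6\ell\binom{2\ell}2$ paths of two edges, and $T=\ell^3(1+\tau)$ triangles.

The numbers of triples with one, two, and three edges are
$$m(n-2)-2\omega+3T,\qquad \omega-3T,\qquad T.$$
Their sum $D$ has slope $1$ in $T$, and $n^3\ge D\ge m(n-2)/3\ge8\ell^3$. So on $0\le T\le2\ell^3$, the derivative of $\gamma_H$ with respect to $T$ is $(c_H-\gamma_H)/D$, where $c_H$ is $3$, $-3$, or $1$ respectively. We have $0\le\gamma_H\le1$, and $\gamma_H\le1/4$ in the last case. The derivative therefore has constant sign and magnitude at least $3/(4n^3)$. Inverting gives $T$ to within $O(\epsilon n^3)$. □

### 4.2 Cycles

For even cycles, Hadamard matrices turn $\tau$ into an inner product. For odd cycles one matrix is left over, and a player must invert it using bounded coefficients. The following form of Kashin's theorem [15] allows this. We include the standard proof.

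**LEMMA 4.2.** *There is a constant $\Lambda$, a power of two, such that for every $b$ some $K\in\{\pm1\}^{b\times\Lambda b}$ has $\|K\|\le C_0\sqrt{\Lambda b}$ and the following property. For each $z\in\{\pm1\}^b$ there is a $y\in[-1,1]^{\Lambda b}$ with $Ky=(\Lambda\sqrt b/32)z$.*

PROOF. Choose $K$ at random and fix a unit vector $u$. By the Paley-Zygmund inequality, each entry of $K^Tu$ has magnitude at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|K^Tu\|_1\ge\Lambda b/16$ except with probability $e^{-\Lambda b/128}$.

Take a $1/(32C_0)$-net of the sphere of size at most $(1+64C_0)^b$. For large $\Lambda$, some $K$ satisfies both the norm bound and this inequality on the whole net. Since $\|K^Tv\|_1\le C_0\Lambda b\|v\|$ for all $v$, we get $\|K^Tu\|_1\ge\Lambda b/32$ for all unit $u$. The left side is the support function of the convex set $K[-1,1]^{\Lambda b}$. So that set contains the ball of radius $\Lambda b/32$. □

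**LEMMA 4.3.** *Let $F$ be a $g$-cycle and let $a,b$ be powers of two. There are sizes $s_1=O(a)$ and $s_2,\dots,s_g=O(b)$ for which estimating $\tau$ to within $(ab^{g-1})^{-1/2}/100$ with probability $0.9$ takes $\Omega(ab)$ bits, in any number of rounds.*

PROOF. View a Gap-Hamming instance as two $a\times b$ matrices $X,Z$, with rows $x_v,z_v$. Let $W_b$ be the symmetric Walsh-Hadamard matrix, so that $W_b^2=bI$. Put $\Delta=(ab^{g-1})^{-1/2}$.

For even $g$, use the sizes $(a,b,\dots,b)$. Set $M_{12}=X$ and $M_{1g}=Z$, and put $W_b$ on the other $g-2$ edges. Then
$$\tau=\frac{b^{(g-2)/2}\langle X,Z\rangle}{ab^{g-1}}.\tag{4}$$
This has the sign of $\langle X,Z\rangle$ and magnitude at least $\Delta$.

For odd $g$, use the sizes $(ra,b,\dots,b,\Lambda b)$, where $r$ is a large constant power of two. Let $M_{12}$ contain $r$ copies of each row $x_v$. Bob computes the vector $y_v$ that Lemma 4.2 gives for $z_v$. The corresponding $r$ rows of $M_{1g}$ consist of independent signs, with mean vector $y_v$. Put $M_{g-1,g}=K$, and put $W_b$ on the remaining $g-3$ edges.

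The mean of $\tau$ is now $1/32$ times (4). Its variance is at most
$$\frac{b^{g-3}\cdot ra\cdot\|K\|^2b}{(r\Lambda ab^{g-1})^2}\le\frac{C_0^2\Delta^2}{r\Lambda}.$$
For large $r$, $\tau$ is within $\Delta/100$ of its mean with probability $0.9$.

In both cases, Alice and Bob can simulate all the players and learn the sign of $\langle X,Z\rangle$ with probability $0.8$. Theorem 2.1 applies. □

**THEOREM 4.1.** *With any fixed number of passes over an insertion-only stream, estimating $t(H,G)$ to within $\epsilon$ takes $\Omega(\min\{\epsilon^{-2},n\})$ bits. If $H$ has girth $g<\infty$, it takes*
$$\Omega\big(\min\{\epsilon^{-2},\ n^2,\ n^{1-1/(g-1)}\epsilon^{-2/(g-1)}\}\big)$$
*bits. The latter bound holds with $g=3$ for every $\gamma_H$.*

PROOF. Put $P=c'\epsilon^{-2}$ and $n'=c'n$ for a small constant $c'$. Take $a=\min\{P,n'\}$ and $b=\min\{n',(P/a)^{1/(g-1)}\}$, and round both down to powers of two. Lemmas 4.1 and 4.3 give the bounds involving $g$.

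For the first bound, let $F$ be a path of two edges with sizes $(1,a,1)$. Then $\tau=\langle X,Z\rangle/a$, and Lemma 4.1 and Theorem 2.1 apply. □

### 4.3 Paths

Let $F$ be a path of $2p+1$ edges whose two ends have size $1$ and whose other nodes have size $N$. Name its matrices $L_1,\dots,L_p,M,R_p,\dots,R_1$ from left to right, and orient them so that
$$\tau=N^{-2p}(L_p\cdots L_1)^TM(R_p\cdots R_1).$$
Here $L_1$ and $R_1$ are column vectors. Identifying the two ends does not change the problem, so we may also regard $F$ as a $(2p+1)$-cycle. The speaking order is
$$M,\ L_p,\ R_p,\ \dots,\ L_1,\ R_1.$$

The players can compute one more partial product from each end in every round. But the two vectors next to $M$ then appear only after its owner has spoken for the last time. We show that $o(N^2)$ bits cannot speed this up. Until its turn comes, each partial product has little mass in any low-dimensional subspace that the blackboard determines.

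**LEMMA 4.4.** *There is a constant $\eta>0$ such that every $p$-round protocol that estimates $\tau$ to within $N^{-p}/10$ with probability $1-\eta$ uses $\Omega(N^2)$ bits.*

PROOF. Let all the inputs be independent and uniform. Put $\kappa=C_0^{-2p}$ and $Z=\kappa N^p\tau$, so that $\mathbb EZ^2=\kappa^2$.

*Step 1: passing to mean squared error.* The protocol estimates $Z$ to within $\kappa/10$. Clip its estimate to $[-K\kappa,K\kappa]$ and call the result $\hat Z$. By Theorem 2.2(3), clipping $Z$ itself changes it by at most $3^{2p+1}\kappa/K$ in $L^2$. Hence
$$\big(\mathbb E(Z-\hat Z)^2\big)^{1/2}\le\kappa\big(3^{2p+1}/K+1/10+2K\sqrt\eta\big)=0.3\kappa\tag{5}$$
for $K=10\cdot3^{2p+1}$ and $\eta=(20K)^{-2}$. Fix the coins so that (5) still holds.

Let $\zeta$ be a small constant, a negative power of two, and let $d=\zeta N$. Suppose that $N$ is large and that the protocol uses at most $\zeta^3N^2-1$ bits. Implicit constants below do not depend on $\zeta$.

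Given any prefix of the transcript, the inputs are independent, and each is uniform on a subset of its cube. If one of these subsets has density $e^{-h}$, the prefix has probability at most $e^{-h}$. So $\mathbb Eh$ is at most the entropy of the prefix, and
$$\mathbb E[h+1]\le\zeta^3N^2.\tag{6}$$

*Step 2: truncation.* Let $x_0=1$. Let $x_j=L_jx_{j-1}/(C_0\sqrt N)$ if $\|L_j\|\le C_0\sqrt N$, and $x_j=0$ otherwise. Define $y_j$ in the same way from the $R_j$. All these vectors have norm at most $1$.

Put $w=x_py_p^T$ and $\bar Z=\langle M,w\rangle$. By Theorem 2.2(1), $Z=\bar Z$ except with probability $O(e^{-N})$, and both are polynomially bounded. Since $M$ is independent of $w$,
$$\mathbb E(Z-\bar Z)^2=o(1),\qquad\mathbb E\|w\|_F^2=\mathbb E\bar Z^2=\kappa^2-o(1).\tag{7}$$

*Step 3: the partial products stay spread out.* Let $t_j$ be the transcript just before the turn of $L_j$ in round $j$. Let $\Pi_j$ project onto $d$ top eigenvectors of $\mathbb E[x_jx_j^T\mid t_j]$, and put $x'_j=(I-\Pi_j)x_j$. That matrix has trace at most $1$, so
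$$\mathbb E[x'_jx_j'^T\mid t_j]\preceq I/d.\tag{8}$$
We claim that $\rho_j=(\mathbb E\|\Pi_jx_j\|^2)^{1/2}$ is $O(\sqrt\zeta)$ for all $j\le p$. Since $t_1$ is independent of $L_1$, we have $\rho_1^2\le d/N=\zeta$.

Now let $j<p$ and condition on $t_j$. The owner of $L_{j+1}$ has already spoken in round $j$, and does not speak again until $t_{j+1}$ is complete. So $\Pi_{j+1}$ and $x'_j$ are functions of the other inputs, and the pair is conditionally independent of $L_{j+1}$.

For a fixed $N\times N$ matrix $Y$, let
$$Q(Y)=\mathbb E[\|\Pi_{j+1}Yx'_j\|^2\mid t_j].$$
This is a positive semidefinite quadratic form in $Y$. Its trace is $d\,\mathbb E[\|x'_j\|^2\mid t_j]\le d$, and its norm is at most $1/d$ by (8). Lemma 2.1 and (6) give
$$\mathbb E\|\Pi_{j+1}L_{j+1}x'_j\|^2\le3d/2+C_1\zeta^3N^2/d=O(\zeta N).$$
By the truncation,
$$\|\Pi_{j+1}x_{j+1}\|\le\|\Pi_jx_j\|+\|\Pi_{j+1}L_{j+1}x'_j\|/\sqrt N.$$
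Thus $\rho_{j+1}\le\rho_j+O(\sqrt\zeta)$, which proves the claim.

The same argument applies to $y_j$. It uses the transcript $t'_j$ just before the turn of $R_j$ in round $j$, and it defines $y'_j$. Put $w'=x'_py_p'^T$. Then $\mathbb E\|w-w'\|_F^2=O(\zeta)$.

The transcript $t'_p$ extends $t_p$, and given $t'_p$ the vectors $x'_p$ and $y'_p$ are independent. Applying (8) first for $y'_p$ and then for $x'_p$ shows that, for every matrix $Y$ determined by $t_p$,
$$\mathbb E[\langle Y,w'\rangle^2\mid t_p]\le\mathbb E[\|Y^Tx'_p\|^2\mid t_p]/d\le\|Y\|_F^2/d^2.\tag{9}$$

*Step 4: the middle matrix stays uncertain.* Regard $M$, $w$, and $w'$ as vectors of length $N^2$. Let $\mu$ and $\Gamma$ be the mean and covariance of $M$ given $t_p$, and let $e^{-h}$ be the density of its conditional support. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue below $1/4$, and let $r$ be its rank.

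Lemma 2.1, applied to the projection onto $\mu$, gives $\|\mu\|^2=O(h+1)$. Applied to $\Pi$, it gives the first inequality in
$$r/2-C_1(h+1)\le\mathbb E[\|\Pi M\|^2\mid t_p]\le r/4+\|\mu\|^2.$$
So $r=O(h+1)$. Summing (9) over an orthonormal basis of the range of $\Pi$ and using (6) gives $\mathbb E\|\Pi w'\|^2\le\mathbb E[r]/d^2=O(\zeta)$. Hence $\mathbb E\|\Pi w\|^2=O(\zeta)$.

The owner of $M$ is silent after $t_p$. Given $t_p$ and all the other inputs, $\hat Z$ and $w$ are therefore fixed, while $M$ still has covariance $\Gamma$. Thus
$$\mathbb E(\bar Z-\hat Z)^2\ge\mathbb E[w^T\Gamma w]\ge\tfrac14\big(\mathbb E\|w\|^2-\mathbb E\|\Pi w\|^2\big)\ge\tfrac14\kappa^2-O(\zeta)-o(1).$$
For small $\zeta$ and large $N$, this contradicts (5) and (7). □

**THEOREM 4.2.** *Suppose that $H$ contains a path or a cycle with $2p+1$ edges. Estimating $t(H,G)$ to within $\epsilon$ in $p$ passes over an insertion-only stream takes $\Omega(\min\{n^2,\epsilon^{-2/p}\})$ bits. For $p=1$, the same bound holds for every $\gamma_H$.*

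PROOF. Apply Lemmas 4.1 and 4.4, where $N$ is the largest power of two below $c'\min\{n,\epsilon^{-1/p}\}$ for a small constant $c'$. For $p=1$ the cycle is a triangle, which covers $\gamma_H$. □

## 5. THE TRADE-OFF

In each theorem of this section, the upper bound is an adaptive sketch for dynamic streams, and the lower bound holds for all algorithms on insertion-only streams.

**THEOREM 5.1.** *Fix $p\ge1$ and a graph $H$ that has no isolated nodes and is not a matching. Estimating $t(H,G)$ to within $\epsilon$ in $p$ passes requires $\Omega(S_p(H,n,\epsilon))$ bits, and $\tilde O(S_p(H,n,\epsilon))$ bits suffice.*

PROOF. The upper bound is Theorem 3.2. For a $p$-shallow pattern, the lower bound is Theorem 4.1. Any other forest, and any pattern of finite girth $g\ge2p+1$, contains a path or a cycle with $2p+1$ edges. In these cases we take the larger of the bounds in Theorems 4.1 and 4.2.

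It remains to check that Theorem 4.1 suffices when $g\le2p$. This is clear if $\epsilon^{-2}\le n$ or $\epsilon^{-2}\ge n^g$. Otherwise write $\epsilon^{-2}=nb^{g-1}$ with $1<b<n$, so that the girth term is $nb$. Then $\epsilon^{-2}\le(nb)^{g/2}\le(nb)^p$, and hence $\epsilon^{-2/p}\le nb$. □

For a pattern of finite girth $g$, the theorem identifies exactly which passes matter. No constant number of passes improves polynomially on $\lceil g/2\rceil$ passes. For each $p<g/2$, the precision $\epsilon=n^{-p}$ needs quadratic space in $p$ passes and polynomially less in $p+1$ passes.

For paths the gap is larger. Estimating the number of walks of length $2p+1$ to within $n^{p+2}$ takes $\Omega(n^2)$ bits in $p$ passes. With one more pass, $\tilde O(n)$ bits give the exact count.

**THEOREM 5.2.** *Fix a graph $H$ with at least three nodes and at least one edge. Estimating $\gamma_H(G)$ to within $\epsilon$ takes $\tilde\Theta(\min\{\epsilon^{-2},n^2\})$ bits in one pass. For each fixed $p\ge2$, it takes $\tilde\Theta(\min\{\epsilon^{-2},\sqrt n/\epsilon,n^2\})$ bits in $p$ passes.*

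PROOF. For the upper bounds, use the sketch of [1, Theorem 4.1], use Theorem 3.1, or store the graph. The lower bounds are Theorems 4.1 and 4.2. □

### 5.1 Other Subgraph Statistics

If a pattern has no isolated nodes, its number of copies and its number of induced copies are fixed linear combinations of homomorphism counts [8, 16]. The argument of Curticapean, Dell, and Marx [8] extends Theorem 5.1 to all such combinations.

**THEOREM 5.3.** *Let $\Phi(G)=\sum_{F\in\mathcal F}c_F\hom(F,G)$, where $\mathcal F$ is a fixed finite set of non-isomorphic graphs without isolated nodes and the $c_F$ are fixed non-zero rationals. For fixed $p$, estimating $\Phi(G)$ to within $\Delta>0$ in $p$ passes takes*
$$\tilde\Theta\Big(1+\max_FS_p\big(F,n,\Delta/n^{|V(F)|}\big)\Big)$$
*bits. The maximum is over the members of $\mathcal F$ that are not matchings, and it is zero if there are none.*

PROOF. Changing $n$ or $\epsilon$ by a constant factor changes $S_p$ by at most a constant factor. For the upper bound, estimate each term to within $\Delta/|\mathcal F|$.

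For the lower bound, the functions $\hom(F,\cdot)$ are linearly independent on simple graphs [16]. So there are fixed simple graphs $Y_1,\dots,Y_{|\mathcal F|}$, with at most $C$ nodes each, for which the matrix $(\hom(F,Y_i))$ is invertible. The tensor product satisfies
$$\hom(F,G\times Y_i)=\hom(F,G)\hom(F,Y_i),$$
and each edge of $G$ produces a constant number of edges of $G\times Y_i$.

Given $G$ on $\lfloor n/C\rfloor$ nodes, estimate $\Phi$ on each product, padded with isolated nodes. Take medians so that all these estimates are correct with probability $2/3$. Inverting the matrix gives every $\hom(F,G)$ to within $O(\Delta)$, and Theorem 5.1 applies. Terms for which $\Delta/n^{|V(F)|}$ exceeds a small constant contribute only $O(1)$ to the claimed bound. □
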